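\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Weighted Low-Rank Factorization of General Spectral Penalties:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factorized models for robust principal component analysis replace a penalty on the singular values of a large matrix by penalties on small factors. Qin and Zhang proved that this replacement is exact, with freely chosen weights, for three Schatten quasi norms and the logarithmic norm. Majorization extends their identities to penalties that are convex on a logarithmic scale, but no nonzero bounded penalty is of this kind. We treat arbitrary continuous nondecreasing penalties on any number of factors. Let $h$ be the scalar penalty that they induce. Under a nondegeneracy assumption, which cannot be dropped, the optimal factor cost equals $\min_\pi\sum_i h(\sigma_i/w_{\pi(i)})$ for all matrices and weights if and only if $h(ce^d)+h(ce^{-d})$ is quasi-concave in $d\ge0$ for every $c>0$. The condition holds for the capped, MCP, Geman and Laplace penalties, and for SCAD exactly when its shape parameter is at least $3$. Concavity alone does not suffice: the formula can then be wrong by a factor arbitrarily close to the rank. We also treat non-separable penalties.

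\medskip\noindent
{\bf keywords}: Robust principal component analysis; weighted matrix factorization; bounded non-convex penalty; singular values of products
\end{abstract}

\section{Introduction}

Data matrices in imaging, recommendation and signal processing are often of low rank apart from a few gross errors. Robust principal component analysis (RPCA) \cite{CLMW} separates the two parts of a matrix $M$, observed on an index set $\Omega$, by solving
\begin{equation}\label{eq:rpca}
\min_{X,S}\ \lambda\|X\|_*+\|S\|_1,\quad{\rm s.t.}\ P_\Omega(X+S-M)=0 .
\end{equation}
The nuclear norm shrinks large singular values as much as small ones, so it is often replaced by $\|X\|_f=\sum_if(\sigma_i(X))$ with $f$ non-convex. Powers and logarithms are common choices. So are bounded functions, such as SCAD \cite{FL}, the minimax concave penalty (MCP) \cite{Zhang}, and the capped, Geman and Laplace penalties; see \cite{LTYL}.

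To avoid large singular value decompositions (SVDs), one factors $X$ and penalizes the factors. The basic identity is $\|X\|_*=\min_{X=AB^T}\frac12(\|A\|_F^2+\|B\|_F^2)$ \cite{RFP}. Shang et al.\ \cite{SLC} and Xu et al.\ \cite{XLZ} extended it to Schatten quasi norms and several factors, and Chen et al.\ \cite{CJLZ} to the logarithmic norm. Qin and Zhang \cite[Theorem 4.1]{QZ} inserted a free weight matrix $W=\diag(w_1,\dots,w_r)$, $w_1\ge\dots\ge w_r>0$. They proved
\begin{equation}\label{eq:QZ}
\min_{X=AB^T}\ \|AW^{-1}\|_{f_1}+\|B\|_{f_2}=\sum_i h\big(\sigma_i(X)/w_i\big)
\end{equation}
for four pairs $(f_1,f_2)$, with $h(t)=t$, $t^{1/2}$, $t^{2/3}$ and $\log(t^{1/2}+\epsilon)$.

Other weighted or non-convex identities have a different shape. Iglesias et al.\ \cite{IOV} obtain the weighted nuclear norm from weighted column norms. Valtonen \"Ornhag et al.\ \cite{VOH} obtain every unweighted concave penalty by coupling corresponding columns of the two factors. Recently Wang et al.\ \cite[Theorem 1]{WZWW} gave a weighted Schatten identity with flexible exponents, in which the weights depend on both factors. Their proof needs the induced penalty to be convex in $\log t$.

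Convexity in $\log t$ is also the limit of the classical method for \eqref{eq:QZ}. If $h(e^z)$ is convex, \eqref{eq:QZ} follows from the majorization inequalities of Horn and of Gelfand and Naimark \cite{Bhatia}. A bounded convex function on $\R$ is constant, so this argument reaches none of the bounded penalties above. We determine what happens beyond it. Our contributions are the following.
\begin{itemize}
\item For arbitrary penalties on $L\ge2$ factors with nondegenerate $h$, we give a scalar condition that is necessary and sufficient for \eqref{eq:QZ} to hold with the best assignment of weights to singular values. The sorted assignment in \eqref{eq:QZ} is always correct exactly when $h(e^z)$ is convex (Theorem \ref{thm:main}).
\item For non-separable penalties satisfying the same condition, we show that every factorization can be replaced by a diagonal one without raising the penalty of any factor (Theorem \ref{thm:nonsep}).
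\item We decide the condition for the standard bounded penalties and give explicit factorization forms. Counterexamples show that concavity cannot replace the condition and that nondegeneracy cannot be omitted.
\end{itemize}

One ingredient is classical: extremal spectra of sums of Hermitian matrices come from block diagonal matrices \cite{Horn62,Knutson}. Lemma \ref{lem:split} is a real multiplicative version of this fact, and \cite{QZ} likewise derives block structure from first-order conditions. For Hermitian matrices with given spectra, Fiedler \cite{Fiedler} showed that $\det(A+B)$ is extremal at commuting pairs, and Drury \cite{Drury} studied the corresponding question for $\tr f(A+B)$. That question is the additive counterpart of Theorem \ref{thm:diag} with a single separable function. We have not been able to compare our hypotheses with those of \cite{Drury}, and we claim no novelty for this special case.

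Section \ref{sec:pre} fixes the notation. Section \ref{sec:strategy} proves the two inequalities that replace majorization. Section \ref{sec:forms} derives the factorization forms. Section \ref{sec:model} gives the recovery model and the counterexamples.

\section{Preliminaries}\label{sec:pre}

Fix integers $m,n,r,L\ge2$. Throughout, $W$ is as above, and $X\in\R^{m\times n}$ has rank $s\le r$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_s$. We assume $s\ge1$, since the case $X=0$ is trivial. A \emph{factorization} is a product $X=A_1\cdots A_L$ with $A_1\in\R^{m\times r}$, $A_L\in\R^{r\times n}$ and all other factors in $\R^{r\times r}$. We put
\[
\hat A_1=A_1W^{-1},\qquad \hat A_j=A_j\ \ (j\ge2),\qquad \xi=(\log\sigma_i)_{i\le s},\qquad\omega=(\log w_i)_{i\le s}.
\]
The singular value vector $\sigma(\hat A_j)$ is padded with zeros to length $r$. We write $\mathfrak S_s$ for the permutations of $\{1,\dots,s\}$ and $t_+=\max\{t,0\}$.

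\begin{definition}
A \emph{penalty} is a continuous nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. The \emph{convolution} of penalties $f_1,\dots,f_L$ is
\[
h(t)=\inf\Big\{\sum_jf_j(t_j):\ t_j\ge0,\ t_1\cdots t_L=t\Big\}.
\]
\end{definition}

We mostly work with $\varphi_j(x)=f_j(e^x)$ and $\eta(z)=h(e^z)$, so that
\begin{equation}\label{eq:eta}
\eta(z)=\inf\Big\{\sum_j\varphi_j(x_j):\ x\in\R^L,\ \sum_jx_j=z\Big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
The convolution $h$ is a penalty. For $b<\sup h$ and $z_0\in\R$, the set of $x$ with $\sum_j\varphi_j(x_j)\le b$ and $\sum_jx_j\ge z_0$ is compact. In particular, \eqref{eq:eta} is attained whenever $\eta(z)<\sup h$.
\end{lemma}

\begin{proof}
Clearly $h$ is nondecreasing, and $h(t)\le\sum_jf_j(t^{1/L})\to0$ as $t\to0$. Sending all variables except $t_j$ to zero gives $\sup h\le\sup f_j$. Hence $\varphi_j(x_j)\le b$ bounds $x_j$ from above, and compactness follows. As an infimum of continuous functions of $z$, $\eta$ is upper semicontinuous. If $z_k\to z$ and $\lim\eta(z_k)<\eta(z)$, then near-minimizers for the $z_k$ have a limit point, whose cost is less than $\eta(z)$. This is impossible, so $\eta$ is continuous.
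\end{proof}

A function $\psi$ on an interval is \emph{quasi-concave} if $\psi(d)\ge\min\{\psi(d_1),\psi(d_2)\}$ whenever $d_1\le d\le d_2$. Equivalently, for every $d$ we have $\psi\le\psi(d)$ on the whole of at least one side of $d$. Concave functions and minima of monotone functions are quasi-concave.

\begin{definition}
A penalty $f$ is \emph{admissible} if
\[
d\longmapsto f(ce^d)+f(ce^{-d})
\]
is quasi-concave on $[0,\infty)$ for every $c>0$. It is \emph{nondegenerate} if $f(e^z)$ is not affine on any open interval on which it is less than $\sup f$.
\end{definition}

\begin{definition}
For $v\in\R^s$ let $D(v)=\diag(e^{v_1},\dots,e^{v_s})$. A tuple $(v^0;v^1,\dots,v^N)$ of vectors in $\R^s$ is \emph{feasible} if
\begin{equation}\label{eq:feas}
D(v^0)=U_0D(v^1)U_1\cdots D(v^N)U_N
\end{equation}
for some orthogonal $U_0,\dots,U_N$. It is \emph{split} if, after the entries of each vector are permuted, it is the concatenation of two feasible tuples of smaller dimensions.
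\end{definition}

Thus feasibility means that some matrices with logarithmic singular values $v^1,\dots,v^N$ have a product with logarithmic singular values $v^0$. The order of the entries in each vector is irrelevant. We use four elementary facts.
\begin{itemize}
\item[(F1)] The feasible tuples form a closed subset of the hyperplane $\mathcal H=\{\sum_iv_i^0=\sum_{k\ge1}\sum_iv^k_i\}$.
\item[(F2)] If all vectors but one are fixed, the remaining one ranges over a bounded set. Indeed, \eqref{eq:feas} bounds the norms of its diagonal matrix and of the inverse.
\item[(F3)] The vectors $v^1$ and $v^2$ may be interchanged, since $D(v^1)U_1D(v^2)$ and its transpose have the same singular values.
\item[(F4)] If all of $v^1,\dots,v^N$ except one are constant vectors, then $v^0$ is a rearrangement of $\sum_{k\ge1}v^k$.
\end{itemize}

The convex case rests on Horn's majorization inequality for products, in the following form.

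\begin{lemma}[\cite{Horn50,Bhatia}]\label{lem:horn}
If $(z;a^1,\dots,a^L)$ is feasible and each $a^j$ is in decreasing order, then $\sum_i\chi(z_i)\le\sum_i\chi(a_i^1+\dots+a_i^L)$ for every convex $\chi:\R\to\R$.
\end{lemma}

We also recall the rearrangement inequality. If $x\ge x'$, $y\ge y'$ and $\chi$ is convex on $[x'-y,x-y']$, then
\begin{equation}\label{eq:uncross}
\chi(x-y)+\chi(x'-y')\le\chi(x-y')+\chi(x'-y).
\end{equation}

\section{Factorization Strategy}\label{sec:strategy}

We move the singular values of the factors along paths on which the cost never exceeds its initial value. Either the path reaches a point where the problem is trivial, or the problem splits into smaller ones. We first pass to square invertible factors.

\begin{lemma}\label{lem:reduce}
{\rm(a)} For every factorization of $X$ there is a feasible tuple $(\xi;\omega,a^1,\dots,a^L)$ with $e^{a^j_i}\le\sigma_i(\hat A_j)$ for all $j$ and all $i\le s$.

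{\rm(b)} For every feasible tuple $(\xi;\omega,a^1,\dots,a^L)$ there is a factorization of $X$ in which the nonzero singular values of $\hat A_j$ are the $e^{a_i^j}$.
\end{lemma}

\begin{proof}
Let $X=U\Sigma V^T$ be a thin SVD, so that $\Sigma=D(\xi)$.

(a) Write $X=B_1\cdots B_{L+1}$ with $(B_k)=(\hat A_1,W,\hat A_2,\dots,\hat A_L)$. Starting from $Q_{L+1}=V$, take thin QR decompositions $B_kQ_k=Q_{k-1}M_k$ with $M_k\in\R^{s\times s}$. Then $\sigma_i(M_k)\le\sigma_i(B_k)$ and $U\Sigma=Q_0M_1\cdots M_{L+1}$. In particular, each $M_k$ is invertible. Since $\sigma_i(M_2)\le w_i$, we can write $M_2=U'CD(\omega)V'$ with $U',V'$ orthogonal and $C$ a diagonal contraction. Absorb $U'C$ into $M_1$, which raises none of its singular values, and apply (F3).

(b) By (F3), $\Sigma=M_1D(\omega)M_2\cdots M_L$, where $M_j$ has logarithmic singular values $a^j$. With $E=[I_s\ \ 0]\in\R^{s\times r}$, take $\hat A_1=UM_1E$, $A_L=E^TM_LV^T$ and $A_j=E^TM_jE$ for $1<j<L$.
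\end{proof}

The next lemma shows that a path can leave the feasible set only through a split tuple.

\begin{lemma}\label{lem:split}
A continuous path in $\mathcal H$ that starts at a feasible tuple either consists of feasible tuples or contains a split tuple.
\end{lemma}

\begin{proof}
By connectedness it suffices to show that every boundary point $v$ of the feasible set, relative to $\mathcal H$, is split. By (F1), $v$ satisfies \eqref{eq:feas} for some $U_0,\dots,U_N$. The smooth map
\[
\Theta(U_0,\dots,U_N;v)=U_0D(v^1)U_1\cdots D(v^N)U_ND(v^0)^{-1}
\]
sends $O(s)^{N+1}\times\mathcal H$ into the manifold $\{|\det|=1\}$ and equals $I$ at our point. The tangent space at $I$ consists of the traceless matrices. If the derivative in $(U_0,\dots,U_N)$ were onto this space, the implicit function theorem would make all tuples of $\mathcal H$ near $v$ feasible. So it is not onto.

Put $M_k=D(v^k)U_k$ and $P_k=U_0M_1\cdots M_k$. For skew-symmetric $K$, the variation $U_ke^{tK}$ has derivative $P_kKP_k^{-1}$. Hence there is a traceless $Z\ne0$ with $\tr(ZP_kKP_k^{-1})=0$ for all such $K$ and all $0\le k\le N$. This says that every $Z_k=P_k^{-1}ZP_k$ is symmetric.

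The $Z_k$ are similar, so $Z_k=Q_k\Lambda Q_k^T$ with $Q_k$ orthogonal and one decreasing diagonal matrix $\Lambda$. Being traceless and nonzero, $\Lambda$ is not scalar. Since $Z_{k-1}M_k=M_kZ_k$, each $Q_{k-1}^TM_kQ_k$ commutes with $\Lambda$. These matrices are therefore block diagonal with respect to the top eigenspace of $\Lambda$ and its complement. They have logarithmic singular values $v^k$, and their product is $Q_0^TU_0^TD(v^0)Q_N$. Thus $v$ is split.
\end{proof}

Call a symmetric function $G:\R^s\to\R$ \emph{pairwise quasi-concave} if $d\mapsto G(\mu+d,\mu-d,a_3,\dots,a_s)$ is quasi-concave on $[0,\infty)$ for all $\mu,a_3,\dots,a_s$. For $s=1$ this is no restriction. Continuity is not assumed, and the property survives when some variables are frozen.

\begin{lemma}\label{lem:path}
Let $G$ be pairwise quasi-concave and $a\in\R^s$. There is a polygonal path from $a$ on which the sum of the entries is constant and $G\le G(a)$, and which either ends at a constant vector or is unbounded.
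\end{lemma}

\begin{proof}
Let $\mu$ be the mean of $a$. If $a$ is not constant, choose $a_i>\mu>a_k$. Then $G\le G(a)$ either on the ray $a+t(e_i-e_k)$, $t\ge0$, or on the segment $a-t(e_i-e_k)$, $0\le t\le(a_i-a_k)/2$. In the first case follow the ray. In the second, follow the segment up to $t=\min\{a_i-\mu,\mu-a_k\}$ and repeat. Each such step increases the number of entries equal to $\mu$.
\end{proof}

Our first inequality takes the place of \cite[Theorem 3.1]{QZ}.

\begin{theorem}\label{thm:diag}
Let $G_1,\dots,G_N$, $N\ge1$, be pairwise quasi-concave on $\R^s$, and let $(x;y,a^1,\dots,a^N)$ be feasible. Then there are $\pi\in\mathfrak S_s$ and $b^1,\dots,b^N\in\R^s$ such that
\[
x_i=y_{\pi(i)}+\sum_jb^j_i\quad\text{for all }i,\qquad G_j(b^j)\le G_j(a^j)\quad\text{for all }j.
\]
\end{theorem}

\begin{proof}
We use induction on $s$, the case $s=1$ being (F1). Suppose first that the tuple is split. Apply the induction hypothesis to the first block with the second block frozen. Then apply it to the second block with the first frozen at its new value. This proves the claim for split tuples.

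In general, for $j=1,\dots,N$ in turn, move $a^j$ along the path given by Lemma \ref{lem:path} for $G_j$, keeping the other vectors fixed. No $G_j$ ever exceeds its initial value, so we are done if a split tuple is met. Otherwise all tuples met are feasible by Lemma \ref{lem:split}. By (F2) each path is bounded, so it ends at a constant vector $b^j$. Now (F4) gives $\pi$.
\end{proof}

Theorem \ref{thm:diag} needs a hypothesis on every factor. The next two lemmas let us assume something about the convolution only.

\begin{lemma}\label{lem:shape}
Let $h$ be admissible and nondegenerate, and suppose that $\eta$ is not convex. Then there is $\bar z\in\R$ such that $\eta$ is strictly convex on $(-\infty,\bar z]$, concave on $[\bar z,\infty)$, and less than $\sup h$ on $(-\infty,\bar z)$.
\end{lemma}

\begin{proof}
For $\ell>0$ let $\eta_\ell(z)=\eta(z)-\ell z$. We claim that $\eta_\ell$ has at most one local minimizer. Suppose $p<q$ are two. By admissibility, $t\mapsto\eta_\ell(q+t)+\eta_\ell(p-t)$ is quasi-concave near $0$, so on one side of $0$ it does not exceed its value at $0$. Both terms have a local minimum at $0$. Hence $\eta_\ell$ is constant on a one-sided neighborhood of $q$, contrary to nondegeneracy.

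Since $\eta_\ell(z)\to+\infty$ as $z\to-\infty$, we also have:
\begin{equation}\label{eq:left}
\text{if $u<v$ and $\eta_\ell(u)<\eta_\ell(v)$, then $\eta_\ell$ has a local minimizer in $(-\infty,v)$.}
\end{equation}

Let $P$ be the set of local minimizers of all $\eta_\ell$, $\ell>0$, and let $p\in P$ correspond to $\ell$. By \eqref{eq:left} and uniqueness, all chords of $\eta$ on $(-\infty,p]$ have slopes in $[0,\ell]$. If $\eta$ were not convex there, we could find $u<v<v'\le p$ and $\ell'\in(0,\ell)$ with $\eta_{\ell'}(u)<\eta_{\ell'}(v)$ and $\eta_{\ell'}(v')<\eta_{\ell'}(v)$. Also $\eta_{\ell'}(p)<\eta_{\ell'}(p+\varepsilon)$ for small $\varepsilon>0$. Then $\eta_{\ell'}$ would have one local minimizer in $(-\infty,v)$ and another in $(v,p+\varepsilon)$. So $\eta$ is convex on $(-\infty,p]$.

On an open interval disjoint from $P$, $\eta$ is concave. Indeed, if the graph passes strictly below a chord, the chord has slope $\ell>0$ by monotonicity, and $\eta_\ell$ has a local minimizer between its endpoints.

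If $P$ were empty, $\eta$ would be concave and nonnegative on $\R$, hence constant. If $P$ were unbounded above, $\eta$ would be convex. Thus $\bar z=\sup P$ is finite, and $\eta$ is convex to its left and concave to its right. If $\eta(z)=\sup h$ for some $z<\bar z$, convexity and monotonicity would make $\eta$ constant. So $\eta<\sup h$ on $(-\infty,\bar z)$, and nondegeneracy makes the convexity strict.
\end{proof}

The functions $\varphi_j$ need not have this convex--concave shape. They do, however, dominate functions that have it and that still bound $\eta$ where we need them to.

\begin{lemma}\label{lem:minor}
Suppose that $\eta$ satisfies the conclusion of Lemma \ref{lem:shape}. Then there are $\bar x\in\R^L$ and real functions $g_j\le\varphi_j$, convex on $(-\infty,\bar x_j]$ and concave on $[\bar x_j,\infty)$, such that
\begin{equation}\label{eq:minor}
\eta\Big(\sum_jx_j\Big)\le\sum_jg_j(x_j)\quad\text{whenever $x_j>\bar x_j$ for at most one $j$.}
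\end{equation}
\end{lemma}

\begin{proof}
For $z<\bar z$ let $C(z)$ be the set of minimizers in \eqref{eq:eta}. It is nonempty by Lemma \ref{lem:basic}. Changing one coordinate of $x\in C(z)$ gives
\begin{equation}\label{eq:contact}
\varphi_j(x_j+t)-\varphi_j(x_j)\ge\eta(z+t)-\eta(z)\qquad(t\in\R).
\end{equation}

{\bf Step 1: the minimizers start out on a monotone curve.}
Let $x\in C(z)$ and $x'\in C(z')$ with $z\le z'<\bar z$, and suppose that $t=x_j-x_j'>0$ for some $j$. Using \eqref{eq:contact} at both points,
\[
\eta(z'+t)-\eta(z')\le\varphi_j(x_j)-\varphi_j(x'_j)\le\eta(z)-\eta(z-t).
\]
By strict convexity this forces $z'+t>\bar z$, and then $\eta(\bar z)\le\eta(z)+\eta(z')$. Hence, in the coordinatewise order,
\begin{equation}\label{eq:order}
x\le x'\quad\text{if}\quad\|x-x'\|_\infty\le\bar z-z'\quad\text{or}\quad\eta(z)+\eta(z')<\eta(\bar z).
\end{equation}
Since $\eta(-\infty)=0<\eta(\bar z)$, the set $\bigcup_{z<\zeta}C(z)$ is totally ordered for sufficiently negative $\zeta$. Take the largest $\zeta\le\bar z$ with this property. For $z<\zeta$, $C(z)$ is a single point $\gamma(z)$. The coordinates of $\gamma(z)$ are nondecreasing and add up to $z$, so they are $1$-Lipschitz. Put $\bar x=\lim_{z\uparrow\zeta}\gamma(z)$.

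{\bf Step 2: $\varphi_j$ is convex on $(-\infty,\bar x_j]$.}
Let $u<\bar x_j$. If $u=\gamma_j(z)$ for some $z<\zeta$, then by \eqref{eq:contact} and the convexity of $\eta$ near $z$, some line touches $\varphi_j$ from below locally at $u$. Otherwise $u<\gamma_j(z)$ for all $z<\zeta$. Then $\varphi_j(u)\le\inf_z\eta(z)=0$, and the zero function is such a line.

A continuous function with a local supporting line at every interior point is convex. (Otherwise, subtract a chord that the graph rises above. At the leftmost maximizer of the difference the supporting line is horizontal, so the difference is locally constant there, a contradiction.) Letting $t\uparrow0$ in \eqref{eq:contact}, we conclude that for $z<\zeta$,
\begin{equation}\label{eq:slope}
\text{all chords of $\varphi_j$ on $(-\infty,\gamma_j(z)]$ have slope at most $\eta'_-(z)$.}
\end{equation}

{\bf Step 3: $\zeta=\bar z$.}
Suppose $\zeta<\bar z$, and let $x'\in C(\zeta)$. Both $x'$ and $\bar x$ have coordinate sum $\zeta$. So if $x'\ne\bar x$, then $x_j'<\gamma_j(z)$ for some $j$ and some $z<\zeta$. By \eqref{eq:contact}, short chords of $\varphi_j$ starting at $x_j'$ have slope at least $\eta_+'(\zeta)>\eta'_-(z)$. This contradicts \eqref{eq:slope}. Hence $C(\zeta)=\{\bar x\}$.

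By the compactness and continuity in Lemma \ref{lem:basic}, the sets $C(z)$ shrink to $\bar x$ as $z\to\zeta$. So for small $\varepsilon>0$, \eqref{eq:order} shows that the minimizers with $\zeta\le z<\zeta+\varepsilon$ are totally ordered and dominate $\bar x$. This contradicts the maximality of $\zeta$. Thus $\zeta=\bar z$, $\sum_j\bar x_j=\bar z$, and by continuity $\sum_j\varphi_j(\bar x_j)=\eta(\bar z)$.

{\bf Step 4: the minorants.}
Fix $j$ and put $\Gamma(y)=\eta(\sum_ky_k)-\sum_{k\ne j}\varphi_k(y_k)$. Define $g_j=\varphi_j$ on $(-\infty,\bar x_j]$, and
\[
g_j(u)=\sup\Big\{\Gamma(y):\ y_j=u,\ \ y_k\le\bar x_k\ (k\ne j),\ \ \sum_ky_k\ge\bar z\Big\}\qquad(u\ge\bar x_j).
\]
The constraint set is nonempty. At $u=\bar x_j$ it is $\{\bar x\}$, so the two definitions agree. By \eqref{eq:eta}, $g_j\le\varphi_j$. On the convex region where $y_k\le\bar x_k$ $(k\ne j)$ and $\sum_ky_k\ge\bar z$, the function $\Gamma$ is jointly concave. Hence $g_j$ is concave on $[\bar x_j,\infty)$.

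If $x\le\bar x$, then \eqref{eq:minor} follows from \eqref{eq:eta}. Suppose that $j$ is the only index with $x_j>\bar x_j$. We must show $\Gamma(x)\le g_j(x_j)$, which holds by definition if $\sum_kx_k\ge\bar z$. Otherwise maximize $\Gamma$ over the compact set
\[
\Big\{y:\ y_j=x_j,\ \ x_k\le y_k\le\bar x_k\ (k\ne j),\ \ \sum_ky_k\le\bar z\Big\},
\]
and choose a maximizer $y$ with the largest sum $z$. Suppose $z<\bar z$. As $y_j>\gamma_j(z)$, some $k\ne j$ has $y_k<\gamma_k(z)$. Increasing $y_k$ by a small $t>0$ keeps $y$ in the set. It raises $\eta$ by at least $t\eta'_-(z)$ and, by \eqref{eq:slope}, raises $\varphi_k$ by at most this amount. This contradicts the choice of $y$. So $z=\bar z$, and $\Gamma(x)\le\Gamma(y)\le g_j(x_j)$.
\end{proof}

We can now prove the second inequality.

\begin{theorem}\label{thm:trace}
Let $f_1,\dots,f_L$ be arbitrary penalties. Suppose that $\eta$ is convex, or that $h$ is admissible and nondegenerate. Then every feasible tuple $(z;a^1,\dots,a^L)$ satisfies
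\[
\sum_i\eta(z_i)\le\sum_{i,j}\varphi_j(a^j_i).
\]
\end{theorem}

\begin{proof}
If $\eta$ is convex, combine Lemma \ref{lem:horn} with \eqref{eq:eta}. Otherwise take $\bar x$ and $g_j$ from Lemmas \ref{lem:shape} and \ref{lem:minor}, and put $J=\sum_{i,j}g_j(a_i^j)$. We prove $\sum_i\eta(z_i)\le J$ by induction on the dimension.

Call an entry $a^j_i$ \emph{high} if $a_i^j>\bar x_j$. If two entries are high, in the same vector or in different ones, add $t$ to one and subtract $t$ from the other. The function $J$ is concave on the compact interval of $t$ in which neither entry is below its threshold. So we can move to one end of this interval without exceeding the current value of $J$. This reduces the number of high entries. Repeat until at most one is left, and choose $l$ such that no $a^j$ with $j\ne l$ has a high entry. Then move each such $a^j$ linearly to the constant vector with the same mean. By convexity, $J$ again stays at or below its current value.

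We have built a path in $\mathcal H$ with $z$ fixed. If it contains a split tuple, apply the induction hypothesis to both blocks and add. Otherwise, and in particular in dimension one, its endpoint is feasible by Lemma \ref{lem:split}. At the endpoint, (F4) shows that $z$ is a rearrangement of $\sum_ja^j$. Summing \eqref{eq:minor} over the coordinates finishes the proof.
\end{proof}

\section{Factorization Forms of Weighted Spectral Penalties}\label{sec:forms}

We now apply the two inequalities to the weighted factorization problem.

\begin{definition}
The \emph{weighted factor cost} associated with penalties $f_1,\dots,f_L$ is
\[
\Phi_W(X)=\inf_{X=A_1\cdots A_L}\Big\{\|A_1W^{-1}\|_{f_1}+\sum_{j=2}^L\|A_j\|_{f_j}\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_L$ be arbitrary penalties with convolution $h$, and consider the identity
\begin{equation}\label{eq:main}
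\Phi_W(X)=\min_{\pi\in\mathfrak S_s}\ \sum_{i=1}^sh\Big(\frac{\sigma_i}{w_{\pi(i)}}\Big).
\end{equation}
\begin{itemize}
\item[\rm(1)] If $h$ is nondegenerate, then \eqref{eq:main} holds for all $X$ and $W$ if and only if $h$ is admissible. Admissibility is necessary also when $h$ is degenerate.
\item[\rm(2)] If every $f_j$ is admissible, then \eqref{eq:main} holds for all $X$ and $W$, whether or not $h$ is degenerate.
\item[\rm(3)] The sorted identity $\Phi_W(X)=\sum_ih(\sigma_i/w_i)$ holds for all $X$ and $W$ if and only if $h(e^z)$ is convex.
\end{itemize}
If \eqref{eq:main} holds and $h$ is unbounded, the infimum defining $\Phi_W(X)$ is attained.
\end{theorem}

\begin{proof}
We start with an upper bound that needs no hypothesis:
\begin{equation}\label{eq:upper}
\Phi_W(X)\le\sum_i\eta(z_i)\quad\text{whenever $(\xi;\omega,z)$ is feasible.}
\end{equation}
Indeed, if $z=\sum_ja^j$, then $D(z)=\prod_jD(a^j)$, so $(\xi;\omega,a^1,\dots,a^L)$ is feasible. Apply Lemma \ref{lem:reduce}(b) and optimize each coordinate. The choice $z_i=\xi_i-\omega_{\pi(i)}$ gives ``$\le$'' in \eqref{eq:main}. If $h$ is unbounded, the scalar optima are attained by Lemma \ref{lem:basic}, which proves the last assertion.

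For the lower bounds, take any factorization. Lemma \ref{lem:reduce}(a) gives a feasible tuple $(\xi;\omega,a^1,\dots,a^L)$ such that the cost of the factorization is at least $T=\sum_{i,j}\varphi_j(a_i^j)$.

\smallskip\noindent{\bf Conclusion (1).}
Let $h$ be admissible and nondegenerate. In \eqref{eq:feas}, multiply the matrices that follow $D(\omega)$, and let $z$ be the logarithmic singular values of the product. Then $(\xi;\omega,z)$ and $(z;a^1,\dots,a^L)$ are feasible. The function $G(z)=\sum_i\eta(z_i)$ is pairwise quasi-concave. Theorem \ref{thm:trace}, followed by Theorem \ref{thm:diag} with $N=1$, gives a permutation $\pi$ with
\begin{equation}\label{eq:chain}
T\ge\sum_i\eta(z_i)\ge\sum_i\eta(\xi_i-\omega_{\pi(i)}).
\end{equation}
This proves \eqref{eq:main}.

Conversely, assume \eqref{eq:main}. Fix $\mu\in\R$ and $0\le d_1\le d\le d_2$, and put $\psi(t)=\eta(\mu+t)+\eta(\mu-t)$. With $p=(d_2+d_1)/2$ and $q=(d_2-d_1)/2$, choose $X$ of rank two and $W$ such that
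\[
\xi=(\mu+p,\mu-p),\qquad\omega=(q,-q).
\]
Let $R_\theta$ be the rotation through $\theta$. The logarithmic singular values of $D(\omega)^{-1}R_\theta D(\xi)$ have sum $2\mu$. They are $\mu\pm d_1$ for the identity and $\mu\pm d_2$ for the quarter turn, so they are $\mu\pm d$ for some $\theta$. By \eqref{eq:upper} and \eqref{eq:main},
\[
\psi(d)\ge\Phi_W(X)=\min\{\psi(d_1),\psi(d_2)\}.
\]
Thus $h$ is admissible.

\smallskip\noindent{\bf Conclusion (2).}
Theorem \ref{thm:diag} with $G_j(a)=\sum_i\varphi_j(a_i)$ gives $T\ge\sum_{i,j}\varphi_j(b_i^j)\ge\sum_i\eta(\xi_i-\omega_{\pi(i)})$.

\smallskip\noindent{\bf Conclusion (3).}
If $\eta$ is convex, every $\psi$ is nondecreasing on $[0,\infty)$. So $h$ is admissible and \eqref{eq:chain} applies. By \eqref{eq:uncross} the identity permutation is optimal. Conversely, assume the sorted identity and use the rank-two example with $d_1=0$. It gives $\psi(d)\ge\Phi_W(X)=\psi(0)$. So the continuous function $\eta$ is midpoint convex, and hence convex.
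\end{proof}

The four identities of \cite[Theorem 4.1]{QZ} are the cases of (3) with $L=2$ and
\[
(f_1,f_2)=\big(\tfrac12t^2,\tfrac12t^2\big),\quad\big(\tfrac12t,\tfrac12t\big),\quad\big(\tfrac13t^2,\tfrac23t\big),\quad\text{or}\quad f_1=f_2=\tfrac12\log(1+t/\epsilon).
\]
In the last case we have subtracted a constant so that the penalties vanish at zero. The sufficiency in (3) is the classical part of the theorem.

Conclusion (2) extends to penalties that are neither separable nor continuous. Call $F:[0,\infty)^r\to\R$ \emph{admissible} if it is symmetric and nondecreasing in each variable, and $d\mapsto F(ce^d,ce^{-d},t_3,\dots,t_r)$ is quasi-concave on $[0,\infty)$ for all $c>0$ and $t_3,\dots,t_r\ge0$.

\begin{theorem}\label{thm:nonsep}
Let $F_1,\dots,F_L$ be admissible. For every factorization of $X$ there are $\pi\in\mathfrak S_s$ and $t^1,\dots,t^L\in(0,\infty)^s$ with
\[
\prod_jt_i^j=\frac{\sigma_i}{w_{\pi(i)}}\quad\text{for all }i,\qquad F_j(t^j,0,\dots,0)\le F_j(\sigma(\hat A_j))\quad\text{for all }j.
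\]
Conversely, any vectors satisfying the first condition are the nonzero singular values of $\hat A_1,\dots,\hat A_L$ in some factorization of $X$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:reduce}(a), and then Theorem \ref{thm:diag} with $G_j(a)=F_j(e^{a_1},\dots,e^{a_s},0,\dots,0)$. Take $t^j_i=e^{b_i^j}$. The converse is Lemma \ref{lem:reduce}(b).
\end{proof}

So any nondecreasing function of the $L$ factor penalties has the same infimum over all factorizations as over these vectors. We next check the standard penalties. Admissibility is preserved when $f(t)$ is replaced by $\lambda f(\kappa t^p)$ with $\lambda,\kappa,p>0$, so it is enough to treat normalized forms.

\begin{lemma}\label{lem:examples}
\begin{itemize}
\item[\rm(a)] The capped penalty $\min\{t,1\}$, the MCP $1-(1-t)_+^2$, the Geman penalty $t/(1+t)$ and the Laplace penalty $1-e^{-t}$ are admissible.
\item[\rm(b)] The SCAD penalty with parameter $\alpha>2$, given by $f'(t)=\min\{1,(\alpha-t)_+/(\alpha-1)\}$, is admissible if and only if $\alpha\ge3$.
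\item[\rm(c)] The truncated nuclear norm $\sum_{i>k}\sigma_i$ and the difference $\|\sigma\|_1-\|\sigma\|_2$ are admissible.
\end{itemize}
The penalties in {\rm(a)} and {\rm(b)} are concave and nondegenerate.
\end{lemma}

\begin{proof}
The last sentence is clear from the formulas. Put $a=ce^d$ and $b=ce^{-d}$, and let $\psi(d)$ be the function to be tested. Note that $a+b$ increases with $d$.

(a) For the capped penalty, $\psi=\min\{a+b,1+b,2\}$ is a minimum of monotone functions. For the MCP, $\psi'=2(a-b)(1-a-b)$ while $a\le1$, and $\psi'\le0$ afterwards. For the Geman penalty, $\psi=1+(c^2-1)/(1+c^2+a+b)$ is monotone. For the Laplace penalty, $\psi'=ae^{-a}-be^{-b}$ has the sign of $d-c\sinh d$, which is concave and vanishes at $0$. In no case does $\psi$ increase after decreasing.

(b) Let $q(t)=t(\alpha-t)_+/(\alpha-1)$, so that $\psi'=\min\{a,q(a)\}-\min\{b,q(b)\}$. As $d$ grows, the following ranges occur in order, some possibly empty.
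\begin{itemize}
\item If $a+b\le\alpha$, then $q(a)\ge q(b)$ and $\psi'\ge0$.
\item If $a+b>\alpha$ and $b\ge1$, then $\psi'=q(a)-q(b)\le0$.
\item If $a+b>\alpha$ and $b<1$, then $a>\alpha-1$ and $a\psi'=aq(a)-c^2$.
\end{itemize}
The function $tq(t)$ increases strictly up to $2\alpha/3$ and is nonincreasing afterwards. If $\alpha\ge3$, then $\alpha-1\ge2\alpha/3$, so $a\psi'$ is nonincreasing in the third range. As $\psi'$ is continuous, it is never positive after being negative.

If $2<\alpha<3$, then $q(2\alpha/3)=2\alpha^2/(9\alpha-9)<1$. Choose $a_0\in(1,2\alpha/3)$ with $q(a_0)<1$, and put $c^2=a_0q(a_0)$. Near $a=a_0$ we have $b<1<a$, and $a\psi'=aq(a)-c^2$ changes sign from negative to positive. So $\psi$ has a strict interior local minimum.

(c) The truncated norm is the minimum of all sums of $r-k$ entries. Sums containing $a$ but not $b$ can be discarded, and the others are monotone in $d$. For the difference of norms, $\psi$ is a constant plus $u-\sqrt{u^2+\kappa}$, where $u=a+b$ and $\kappa\in\R$ does not depend on $d$. This is monotone in $u$. Both functions are symmetric and nondecreasing in each entry.
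\end{proof}

When all factors carry the same penalty, the assignment problem in \eqref{eq:main} reduces to a choice among $s+1$ shifts.

\begin{corollary}
Let $f_1=\dots=f_L=f$ be admissible, and put $f(\infty)=\sup f$. Then, with $0\cdot\infty=0$,
\[
\Phi_W(X)=\min_{0\le k\le s}\Big\{k\,f(\infty)+L\sum_{i=k+1}^sf\Big(\big(\sigma_i/w_{i-k}\big)^{1/L}\Big)\Big\}.
\]
\end{corollary}

\begin{proof}
Let $\varphi(x)=f(e^x)$. We claim that $\eta(z)=\min\{L\varphi(z/L),f(\infty)\}$. The inequality ``$\le$'' was seen in the proof of Lemma \ref{lem:basic}. For ``$\ge$'', apply Lemma \ref{lem:path} to $G(x)=\sum_j\varphi(x_j)$ on $\R^L$. A path ending at a constant vector gives $G(x)\ge L\varphi(z/L)$. On an unbounded path some coordinate is unbounded above, which gives $G(x)\ge f(\infty)$.

Now use \eqref{eq:main}. A permutation with $\pi(i)=i-k$ for $i>k$ gives ``$\le$'' in the corollary.

For the reverse inequality, suppose $L\varphi(\mu)<f(\infty)$. The quasi-concave function $\varphi(\mu+d)+\varphi(\mu-d)$ tends to $f(\infty)>2\varphi(\mu)$, so it is everywhere at least $2\varphi(\mu)$. Hence $\eta$ is convex on the interval $\{\eta<f(\infty)\}$. Take an optimal $\pi$, and let $k$ of its terms equal $f(\infty)$. By \eqref{eq:uncross} the other $s-k$ pairs can be matched in sorted order, within this interval and at no extra cost. The $l$-th of these pairs then has singular value at least $\sigma_{k+l}$ and weight at most $w_l$.
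\end{proof}

One can also prescribe the penalty on $X$ and ask for the penalties on the factors. The construction below is the half-quadratic transform of Geman and Reynolds \cite{GR}.

\begin{corollary}\label{cor:target}
Let $h$ be a concave nondegenerate penalty and $L=2$. There are penalties $f_1,f_2$ for which \eqref{eq:main} holds with this $h$ for all $X$ and $W$ if and only if $h$ is admissible. One may then take $f_1(t)=\sup_{u\ge0}\{h(tu)-u^2\}$ and $f_2(t)=t^2$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:reduce} with $s=1$, the identity forces $h$ to be the convolution of $f_1$ and $f_2$. By Theorem \ref{thm:main}(1), it remains to check that the stated pair consists of penalties with convolution $h$.

Since $h$ grows at most linearly, the supremum is locally uniformly over a compact range of $u$, so $f_1$ is a penalty. By definition $f_1(t)+u^2\ge h(tu)$. Fix $\tau>0$, and let $\beta\ge0$ be a supergradient of the concave function $v\mapsto h(\sqrt v)$ at $\tau^2$. If $\beta>0$, then $t=\beta^{-1/2}$ gives $f_1(t)=h(\tau)-\beta\tau^2$, that is, $f_1(t)+(\tau/t)^2=h(\tau)$. If $\beta=0$, then $f_1\le\sup h=h(\tau)$, and we let $t\to\infty$.
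\end{proof}

Thus SCAD has such a form exactly when $\alpha\ge3$, which includes the customary value $3.7$ of \cite{FL}. For the MCP one finds $f_1(t)=t^2/(1+t^2)$, and the factor cost is a smooth rational function:
\[
\min_{\pi\in\mathfrak S_s}\sum_{i=1}^s\Big[1-\Big(1-\frac{\sigma_i}{w_{\pi(i)}}\Big)_+^2\Big]
=\inf_{X=AB^T}\Big\{\tr\big[A^TA(A^TA+W^2)^{-1}\big]+\|B\|_F^2\Big\}.
\]

\section{Recovery model and counterexamples}\label{sec:model}

Replacing the nuclear norm in \eqref{eq:rpca} by the factor penalties gives the model
\[
\inf_{A_1,\dots,A_L,S}\ \lambda\sum_j\|\hat A_j\|_{f_j}+\|S\|_1,\quad{\rm s.t.}\ P_\Omega(A_1\cdots A_L+S-M)=0 .
\]
Whenever \eqref{eq:main} holds, minimizing first over the factorizations of each $X$ shows that this model has the same optimal value as
\[
\inf_{\rank X\le r,\ S}\ \lambda\min_\pi\sum_ih\big(\sigma_i(X)/w_{\pi(i)}\big)+\|S\|_1,\quad{\rm s.t.}\ P_\Omega(X+S-M)=0 .
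\]
Every minimizer of the first model then yields a minimizer of the second. We close with two examples that mark the limits of \eqref{eq:main}.

\begin{example}[Concavity does not suffice]
For arbitrary penalties, the bound $\sigma_i\le w_i\prod_j\sigma_1(\hat A_j)$ gives $h(\sigma_i/w_i)\le\Phi_W(X)$. So the right side of \eqref{eq:main} is at most $r\,\Phi_W(X)$. We show that concave penalties come arbitrarily close to this factor.

Let $m=n=r$, $L=2$ and $0<\varepsilon<1/2$. Let $N$ have ones on the subdiagonal and zeros elsewhere. The matrix $Z=(I-N/\varepsilon)^{-1}$ is unit lower triangular, and $r-1$ of its singular values are at most $\varepsilon/(1-\varepsilon)$. Put $\delta=\varepsilon/\sigma_1(Z)\le\varepsilon$, $f_1(t)=\min\{t,1\}+\delta t$ and $f_2(t)=t$. Then
\[
h(t)=\min\big\{2\sqrt{(1+\delta)t},\ 1+2\sqrt{\delta t}\big\}.
\]
Take $W=\diag(\tau,\tau^2,\dots,\tau^r)$ with $0<\tau<1$, and $X=WZ$. By \eqref{eq:upper}, $\Phi_W(X)\le\|Z\|_h\le1+4r\sqrt\varepsilon$. As $\tau\to0$ we have $WZW^{-1}\to I$, so $\sigma_i/w_i\to1$. The cost of every permutation other than the identity tends to infinity. Hence the right side of \eqref{eq:main} tends to $rh(1)\ge r$.
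\end{example}

\begin{example}[Nondegeneracy cannot be omitted]
Let $L=2$, and define
\begin{gather*}
\chi(z)=\max\{0,z,2z-2\},\qquad\eta(z)=\min\{\chi(z),6\},\\
\varphi_1(x)=\min\{2x_+,\,1+2(x-1)_+\},\qquad\varphi_2(y)=\max\{\eta(y),\,\eta(y+1)-1\}.
\end{gather*}
Since $\eta$ is nondecreasing and $2$-Lipschitz, $\eta(x+y)\le\varphi_1(x)+\varphi_2(y)$. For $z=x+y\in[1,4]$, equality holds at $x=1$. For all other $z$ it holds at $x=0$. So $\eta$ satisfies \eqref{eq:eta}. The corresponding $h$ is admissible, because for $d\ge0$,
\[
\eta(\mu+d)+\eta(\mu-d)=\min\{\chi(\mu+d)+\chi(\mu-d),\ 6+\chi(\mu-d),\ 12\}
\]
is a minimum of monotone functions.

Take $m=n=r=2$, $W=I$, $A_1=D(1,0)$ and $A_2=R_\theta D(\frac72,0)$. This factorization costs $1+0+5+0=6$. Over a quarter turn, the logarithmic singular values of $A_1A_2$ move from $(\frac92,0)$ to $(\frac72,1)$ with constant sum. So they equal $(4,\frac12)$ for some $\theta$. There the right side of \eqref{eq:main} is $\frac{13}2>6$.
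\end{example}

\end{document}
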